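# A short proof of the small temperature spectral results for the Bouncy Particle Sampler and Zig-Zag generators on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generators of the Bouncy Particle Sampler and Zig-Zag processes on the $d$-dimensional torus, for a smooth Morse potential with $m_0$ local minima and a refreshment rate bounded above and below by positive constants. Guillin and Nectoux proved that, at small temperature $h$, the spectrum of the rescaled generator in a half-plane $\{\operatorname{Re} z\le \alpha h^2\}$ consists of $m_0$ real, semisimple, exponentially small eigenvalues. They also proved that these eigenvalues describe the semigroup up to a remainder $O(e^{-\gamma h^2t})$. We give a short proof of both results, with $h$ in place of $h^2$. Velocity reversal and one integration in time show that, at a time of order $1/h$, the semigroup is close to an orthogonal projection of rank $m_0$. Both results follow from this estimate. The only semiclassical input is the classical count of the small eigenvalues of the Witten Laplacian.

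**Keywords.** Piecewise Deterministic Markov Processes, metastability, small eigenvalues, hypocoercivity, Witten Laplacian.

**AMS classification.** 35P15, 47D06, 60J25, 35Q82.

## 1 Introduction and main results

### 1.1 Purpose and setting

#### 1.1.1 Purpose

The Bouncy Particle Sampler (BPS) [4, 20] and the Zig-Zag (ZZ) process [3] are Piecewise Deterministic Markov Processes used to sample the Gibbs measure, proportional to $e^{-\frac2hU(x)}dx$. A particle moves in straight lines, and its velocity is reflected or refreshed at random times. When the temperature $h$ is small, the particle stays for a long time near each local minimum of the potential $U$. One then expects one small eigenvalue of the generator per local minimum. The difficulty is that the generator is neither self-adjoint nor regularizing.

Guillin and Nectoux [9] confirmed this picture on the torus, for a Morse potential and a refreshment rate bounded above and away from zero. Their proof has four stages:

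- a hypocoercive estimate in a modified scalar product, based on the auxiliary operator of [1, 7, 12];
- a Grushin problem, which counts the eigenvalues;
- a symmetry argument, which shows that they are real;
- a Fredholm index argument and a quantitative Gearhart–Prüss theorem, which give the decay of the semigroup.

Hypocoercive resolvent estimates are also the starting point for other kinetic operators in [6, 18, 21]. In dimension one, [16] builds on [9] to obtain Eyring–Kramers formulas.

The aim of this work is to prove the two main theorems of [9], under the same assumptions, by a shorter route. Let $P_h$ be the rescaled generator defined below, and let $\pi_{\mathsf G}$ be the orthogonal projection on the low lying eigenfunctions of the Witten Laplacian. We show directly that, for $h$ small and $t\ge1$,
$$
\|e^{-tP_h}-\pi_{\mathsf G}\|\le C(ht)^{-1/4}+t\,e^{-c_0/h}. \tag{1}
$$
When $t$ is a large multiple of $1/h$, the bounded operator $e^{-tP_h}$ is thus a small perturbation of an orthogonal projection. This gives at once the number of small eigenvalues and the decay of the remainder. No modified norm, hypocoercive resolvent estimate, Grushin problem, index argument or Gearhart–Prüss theorem is needed.

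The idea behind (1) is the following. A self-adjoint semigroup $S_t$ satisfies $\|S_tu\|^2=\langle S_{2t}u,u\rangle$, so a bound on its time averages is also a bound on its norm. For our semigroup, this identity holds once the velocity reversal is inserted on both sides. The insertion costs an error which the refreshment makes integrable in time.

Several ingredients come from earlier work. The use of the velocity reversal to prove that small eigenvalues are real is taken from [9, 13, 21]. The test function of Lemma 2 is the usual one in $L^2$ hypocoercivity [1, 7, 12], built here from the unshifted inverse of the Laplacian, as in [2]. Time averages have been used for these processes in [17]. They are controlled through the inverse of the generator in [5, 8]. Eberle and Lörler [8] pass from the averages to the semigroup by means of two independent copies of the process and a Gearhart–Prüss theorem; here the velocity reversal does this. Our contribution is the direct proof of (1) and its use in place of the resolvent analysis.

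#### 1.1.2 Notation

Let $\mathsf M=\mathbb R^d/\mathbb Z^d$ with $d\geq 1$. Let $\mathsf V$ be $\mathbb S^{d-1}$ or $\{\pm1\}^d$, with its uniform probability measure $\nu$, and set $\mathsf E=\mathsf M\times\mathsf V$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and the norm of the complex space $L^2(\mathsf E)=L^2(\mathsf E,dx\,d\nu)$. Operator norms are also denoted by $\|\cdot\|$. Define
$$
\pi_vf(x)=\int_{\mathsf V}f(x,v)\,d\nu(v),\qquad \mathsf Xf(x,v)=f(x,-v).
$$
The operator $\pi_v$ is an orthogonal projection, whose range we identify with $L^2(\mathsf M)$. The operator $\mathsf X$ is a self-adjoint involution, and $\mathsf X\pi_v=\pi_v\mathsf X=\pi_v$. With $w=(I-\pi_v)f$, we therefore have $\langle \mathsf Xf,f\rangle=\|\pi_vf\|^2+\langle \mathsf Xw,w\rangle$, so that
$$
\|f\|^2-2\|(I-\pi_v)f\|^2\le\langle \mathsf Xf,f\rangle\le\|f\|^2 . \tag{2}
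$$

Throughout, $U:\mathsf M\to\mathbb R$ is smooth, and $\lambda_r:\mathsf M\to\mathbb R$ is a bounded measurable function with
$$
r_0=\inf_{\mathsf M}\lambda_r>0 .
$$
Neither depends on $h\in(0,1]$. We set $\mathsf d_i=h\partial_{x_i}+\partial_{x_i}U$ and $\mathsf d_{U,h}=(\mathsf d_1,\dots,\mathsf d_d)$. The formal adjoint of $\mathsf d_i$ is $\mathsf d_i^*=-h\partial_{x_i}+\partial_{x_i}U$. The letter $C$ denotes constants which depend only on $U$, $\lambda_r$ and $\mathsf V$.

#### 1.1.3 The BPS generator

Here $\mathsf V=\mathbb S^{d-1}$. Let $n=\partial_xU/|\partial_xU|$ where $\partial_xU\ne0$, and $n=0$ elsewhere. Set $\mathsf Bf(x,v)=f\big(x,v-2(v\cdot n(x))n(x)\big)$ and, with $a_+=\max(a,0)$,
$$
P_h^{\rm BPS}=-v\cdot \mathsf d_{U,h}+2(v\cdot\partial_xU)_+(I-\mathsf B)+\lambda_r(I-\pi_v).
$$

#### 1.1.4 The ZZ generator

Here $\mathsf V=\mathbb S^{d-1}$ or $\{\pm1\}^d$. Let $\mathsf B^{(k)}$ be the operator which changes $v_k$ into $-v_k$, and set
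$$
P_h^{\rm ZZ}=-v\cdot \mathsf d_{U,h}+\sum_{k=1}^d2(v_k\partial_{x_k}U)_+(I-\mathsf B^{(k)})+\lambda_r(I-\pi_v).
$$
On the sphere, [9] takes $\mathsf B^{(k)}=I$ where $\partial_{x_k}U=0$. This gives the same operator, since the rate vanishes there.

Each of these two operators equals $-h\,e^{-U/h}L_h\,e^{U/h}$, where $L_h$ is the Markov generator of the corresponding process with refreshment rate $\lambda_r/h$.

### 1.2 Assumptions and main results

From now on $P_h$ is either $P_h^{\rm BPS}$ or $P_h^{\rm ZZ}$, with domain
$$
D(P_h)=\{f\in L^2(\mathsf E):\ v\cdot\partial_xf\in L^2(\mathsf E)\}.
$$
We first record its basic properties. They are known [1, 9], and we prove them in Section 2.

**Proposition 1.** *One has $P_h^*=\mathsf XP_h\mathsf X$, and*
$$
\operatorname{Re}\langle P_hu,u\rangle\ge r_0\|(I-\pi_v)u\|^2\quad\text{for all }u\in D(P_h). \tag{3}
$$
*The operator $-P_h$ generates a strongly continuous contraction semigroup, and for all $t\ge0$ and $u\in L^2(\mathsf E)$,*
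$$
(e^{-tP_h})^*=\mathsf Xe^{-tP_h}\mathsf X,\qquad \int_0^t\|(I-\pi_v)e^{-sP_h}u\|^2ds\le\frac{\|u\|^2}{2r_0}. \tag{4}
$$

**Assumption (Morse).** *The critical points of $U$ are non degenerate. We denote by $m_0$ the number of its local minima.*

**Theorem 1.** *Assume (Morse). There exist $\gamma,c,h_0>0$ such that, for all $h\in(0,h_0)$, the set*
$$
\Lambda_h=\sigma(P_h)\cap\{\operatorname{Re}z<\gamma h\}
$$
*consists of exactly $m_0$ eigenvalues, counted with algebraic multiplicity. They lie in $[0,e^{-c/h}]$, and their algebraic and geometric multiplicities coincide. The eigenvalue $0$ is algebraically simple, and $\operatorname{Ker}P_h=\mathbb C\,e^{-U/h}$. The same statements hold for $P_h^*$.*

**Theorem 2.** *Assume (Morse), and let $\gamma$ and $h_0$ be the constants given by the proof of Theorem 1. For $\lambda\in\Lambda_h$, let $\Pi_\lambda$ be the spectral projection of $P_h$ associated with $\lambda$. Then, for all $h\in(0,h_0)$, one has $\|\Pi_\lambda\|\le2$ for all $\lambda\in\Lambda_h$, and*
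$$
\Big\|e^{-tP_h}-\sum_{\lambda\in\Lambda_h}e^{-t\lambda}\,\Pi_\lambda\Big\|\le4e^{-\gamma ht}\quad\text{for all }t\ge0 .
$$

These statements contain [9, Theorems 1 and 2]. Indeed, for any $\alpha>0$ and $h$ small, one has $e^{-c/h}\le\alpha h^2<\gamma h$ and $e^{-\gamma ht}\le e^{-\gamma h^2t}$. In Theorem 2, a multiple eigenvalue appears once in the sum, with its full spectral projection.

## 2 Proof of Proposition 1

Both generators have the form
$$
P_h=-v\cdot\mathsf d_{U,h}+\mathsf J,\qquad \mathsf J=\sum_k2(a_k)_+(I-\mathsf B_k)+\lambda_r(I-\pi_v). \tag{5}
$$
For the BPS there is a single term, with $a_1=v\cdot\partial_xU$ and $\mathsf B_1=\mathsf B$. For the ZZ process, $a_k=v_k\partial_{x_k}U$ and $\mathsf B_k=\mathsf B^{(k)}$. In both cases, $\mathsf B_k$ is a self-adjoint involution which commutes with $\mathsf X$, and
$$
\sum_ka_k=v\cdot\partial_xU,\qquad \mathsf B_ka_k=-a_k\mathsf B_k,\qquad \mathsf Xa_k=-a_k\mathsf X,\qquad \mathsf B_k\pi_v=\pi_v .
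$$
The operator $\mathsf J$ is bounded and independent of $h$, and $\mathsf J\pi_v=0$.

Since $2a_+=|a|+a$, we can write $P_h=\mathsf T_h+\mathsf S$ with
$$
\mathsf T_h=-h\,v\cdot\partial_x-\sum_ka_k\mathsf B_k,\qquad \mathsf S=\sum_k|a_k|(I-\mathsf B_k)+\lambda_r(I-\pi_v).
$$
In Fourier series in $x$, the operator $v\cdot\partial_x$ with domain $D(P_h)$ is the multiplication by $2\pi i\,\xi\cdot v$, $\xi\in\mathbb Z^d$, on its maximal domain. It is therefore skew-adjoint. The bounded operators $a_k\mathsf B_k$ are skew-adjoint too, and hence so is $\mathsf T_h$. Since $|a_k|$ commutes with $\mathsf B_k$, and $\lambda_r$ with $\pi_v$, the bounded operator $\mathsf S$ is self-adjoint and $\mathsf S\ge r_0(I-\pi_v)$. This gives (3).

Moreover, $\mathsf X\mathsf T_h\mathsf X=-\mathsf T_h$ and $\mathsf X\mathsf S\mathsf X=\mathsf S$. Thus $P_h^*=-\mathsf T_h+\mathsf S=\mathsf XP_h\mathsf X$.

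The operator $P_h$ is closed and densely defined, and both $P_h$ and $P_h^*$ are accretive. By the Lumer–Phillips theorem, $-P_h$ generates a contraction semigroup, and the adjoint semigroup is generated by $-P_h^*$ [19, Chapter 1]. This gives the first part of (4). For $u\in D(P_h)$, (3) yields
$$
\frac d{ds}\|e^{-sP_h}u\|^2\le-2r_0\|(I-\pi_v)e^{-sP_h}u\|^2 .
$$
The second part of (4) follows by integration, and extends to $L^2(\mathsf E)$ by density. ∎

## 3 The Witten Laplacian

The Witten Laplacian $\Delta_{U,h}=\sum_i\mathsf d_i^*\mathsf d_i$, with domain $H^2(\mathsf M)$, is self-adjoint and non negative on $L^2(\mathsf M)$. It has compact resolvent and smooth eigenfunctions. Let $\mu_1\le\mu_2\le\cdots$ be its eigenvalues, repeated according to multiplicity. We use the following classical result [10, 11], which is also taken as known in [9]: under (Morse), there exist $c_0,\gamma_0>0$ such that, for $h$ small enough,
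$$
\mu_{m_0}\le e^{-2c_0/h}\qquad\text{and}\qquad\mu_{m_0+1}\ge\gamma_0h. \tag{6}
$$
In the rest of the paper, we assume (Morse) and take $h$ so small that (6) holds. Let $\mathsf G\subset L^2(\mathsf M)\subset L^2(\mathsf E)$ be the span of the first $m_0$ eigenfunctions, and let $\pi_{\mathsf G}$ be the orthogonal projection of $L^2(\mathsf E)$ onto $\mathsf G$.

By the symmetries of $\nu$, one has $\int v_iv_j\,d\nu=m_2\delta_{ij}$, where $m_2=\int v_1^2d\nu\in(0,1]$. Hence, for $f,\phi\in H^2(\mathsf M)$, and using (5),
$$
P_hf=-v\cdot\mathsf d_{U,h}f,\qquad P_h^*f=v\cdot\mathsf d_{U,h}f,\qquad\langle v\cdot\mathsf d_{U,h}f,\,v\cdot\mathsf d_{U,h}\phi\rangle=m_2\langle f,\Delta_{U,h}\phi\rangle. \tag{7}
$$
In particular, by (6),
$$
\|P_hg\|\le e^{-c_0/h}\|g\|\quad\text{for all }g\in\mathsf G. \tag{8}
$$

## 4 Estimates on the semigroup

### 4.1 A corrector

We first solve the equation $P_h\psi=u$ up to an error whose velocity average vanishes.

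**Lemma 2.** *Every $u\in\mathsf G^\perp$ can be written $u=P_h\psi+r$, with $\psi\in D(P_h)$, $\pi_vr=0$, and*
$$
\|\psi\|+\|r\|\le Ch^{-1/2}\|u\| .
$$

*Proof.* The function $\pi_vu$ is orthogonal to $\mathsf G$. By (6), there is $\phi\in H^2(\mathsf M)\cap\mathsf G^\perp$ such that $m_2\Delta_{U,h}\phi=\pi_vu$, and
$$
\sum_i\|\mathsf d_i\phi\|^2=\langle\Delta_{U,h}\phi,\phi\rangle\le\frac{\|\Delta_{U,h}\phi\|^2}{\gamma_0h}\le\frac Ch\|u\|^2. \tag{9}
$$
Set $\psi=v\cdot\mathsf d_{U,h}\phi\in D(P_h)$ and $r=u-P_h\psi$. For all $f\in H^2(\mathsf M)$, (7) gives
$$
\langle f,P_h\psi\rangle=\langle P_h^*f,\psi\rangle=m_2\langle f,\Delta_{U,h}\phi\rangle=\langle f,u\rangle .
$$
Thus $\pi_vr=0$. The bound on $\psi$ follows from (9).

It remains to bound $P_h\psi=-\sum_{i,j}v_iv_j\,\mathsf d_i\mathsf d_j\phi+\mathsf J\psi$. The relations $[\mathsf d_i,\mathsf d_j]=0$ and $[\mathsf d_i,\mathsf d_j^*]=2h\,\partial^2_{x_ix_j}U$ give Bochner's identity
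$$
\sum_{i,j}\|\mathsf d_i\mathsf d_j\phi\|^2=\|\Delta_{U,h}\phi\|^2-2h\sum_{i,j}\big\langle\mathsf d_i\phi,(\partial^2_{x_ix_j}U)\,\mathsf d_j\phi\big\rangle,
$$
by integration by parts for smooth $\phi$, and then by density on $H^2(\mathsf M)$. By (9), the right-hand side is at most $C\|u\|^2$. Hence $\|r\|\le\|u\|+\|P_h\psi\|\le C(\|u\|+\|\psi\|)\le Ch^{-1/2}\|u\|$. ∎

### 4.2 The semigroup is close to $\pi_{\mathsf G}$

**Proposition 3.** *The estimate (1) holds for all $h$ small enough and all $t\ge1$.*

*Proof.* For $g\in\mathsf G$, (8) gives $\|e^{-tP_h}g-g\|\le t\|P_hg\|\le te^{-c_0/h}\|g\|$. Since
$$
e^{-tP_h}-\pi_{\mathsf G}=e^{-tP_h}(I-\pi_{\mathsf G})+(e^{-tP_h}-I)\pi_{\mathsf G},
$$
it suffices to prove that $\|e^{-tP_h}u\|\le C(ht)^{-1/4}$ for $u\in\mathsf G^\perp$ with $\|u\|=1$. Set
$$
u_s=e^{-sP_h}u,\qquad y=\int_0^{2t}u_s\,ds .
$$

**Step 1. Doubling the time.** The first part of (4) gives
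$$
\langle \mathsf Xu_s,u_s\rangle=\langle (e^{-sP_h})^*\mathsf Xu_s,u\rangle=\langle \mathsf Xu_{2s},u\rangle .
$$
The function $s\mapsto\|u_s\|$ is non increasing. Using (2) and the second part of (4), we get
$$
t\|u_t\|^2\le\int_0^t\|u_s\|^2ds\le\int_0^t\Big(\langle \mathsf Xu_{2s},u\rangle+2\|(I-\pi_v)u_s\|^2\Big)ds\le\frac12\langle \mathsf Xy,u\rangle+\frac1{r_0}. \tag{10}
$$

**Step 2. Estimate of $\langle \mathsf Xy,u\rangle$.** As for any strongly continuous semigroup, $y\in D(P_h)$ and $P_hy=u-u_{2t}$. Together with (4) and the Cauchy–Schwarz inequality in time, this gives
$$
\|P_hy\|\le2,\qquad\|(I-\pi_v)y\|\le\sqrt{t/r_0}.
$$
Write $u=P_h\psi+r$ as in Lemma 2. Since $P_h^*\mathsf X=\mathsf XP_h$, and since $\mathsf X\pi_vy=\pi_vy$ is orthogonal to $r$,
$$
|\langle \mathsf Xy,u\rangle|=\big|\langle \mathsf XP_hy,\psi\rangle+\langle \mathsf X(I-\pi_v)y,r\rangle\big|\le Ch^{-1/2}\big(2+\sqrt{t/r_0}\big).
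$$
As $t\ge1\ge h$, (10) now yields $t\|u_t\|^2\le C\sqrt{t/h}$, which is the required bound. ∎

## 5 Proofs of Theorems 1 and 2

### 5.1 Proof of Theorem 1

We first turn $\pi_{\mathsf G}$ into a projection which commutes with the semigroup.

**Proposition 4.** *There exists $\gamma>0$ such that, for $h$ small enough, there is a bounded projection $\Pi$ which commutes with $e^{-tP_h}$ for all $t\ge0$ and satisfies*
$$
\|\Pi-\pi_{\mathsf G}\|\le\tfrac14,\qquad\|e^{-tP_h}u\|\le e^{1-\gamma ht}\|u\|\quad\text{for all }u\in\operatorname{Ker}\Pi,\ t\ge0. \tag{11}
$$

*Proof.* With $C$ as in (1), fix $\gamma\in(0,1]$ such that $C\gamma^{1/4}\le1/20$. Set $t_h=1/(\gamma h)$ and $K=e^{-t_hP_h}$. By (1), for $h$ small enough,
$$
\|K-\pi_{\mathsf G}\|\le\tfrac1{10}.
$$
On the circle $|z-1|=1/2$, one has $\|(z-\pi_{\mathsf G})^{-1}\|\le2$. By a Neumann series, $z-K$ is invertible there and $\|(z-K)^{-1}\|\le5/2$. The Riesz integral
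$$
\Pi=\frac1{2\pi i}\oint_{|z-1|=1/2}(z-K)^{-1}dz
$$
is then a projection [14, Theorem III.6.17]. It commutes with the semigroup because $K$ does. The same integral with $\pi_{\mathsf G}$ in place of $K$ equals $\pi_{\mathsf G}$, so the resolvent identity gives
$$
\|\Pi-\pi_{\mathsf G}\|\le\tfrac12\cdot\tfrac52\cdot\tfrac1{10}\cdot2=\tfrac14 .
$$
If $\Pi u=0$, then $\|Ku\|=\|(K-\Pi)u\|\le(\frac1{10}+\frac14)\|u\|\le e^{-1}\|u\|$. The space $\operatorname{Ker}\Pi$ is invariant and the semigroup is contractive. Hence $\|e^{-tP_h}u\|\le e^{-\lfloor t/t_h\rfloor}\|u\|$, which proves (11). ∎

We now prove Theorem 1. Since $\Pi$ commutes with the semigroup, it preserves $D(P_h)$ and commutes with $P_h$. By (11), the norms of $\Pi$ and $I-\Pi$ are at most $5/4$. Set $\mathsf F=\operatorname{Ran}\Pi$.

**Step 1. Dimension of $\mathsf F$.** By (11),
$$
\|\Pi g-g\|\le\tfrac14\|g\|\quad\text{for }g\in\mathsf G,\qquad\|u-\pi_{\mathsf G}u\|\le\tfrac14\|u\|\quad\text{for }u\in\mathsf F. \tag{12}
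$$
The maps $\Pi:\mathsf G\to\mathsf F$ and $\pi_{\mathsf G}:\mathsf F\to\mathsf G$ are thus injective. Consequently $\dim\mathsf F=m_0$, $\mathsf F=\Pi\mathsf G\subset D(P_h)$, and $P_h\mathsf F\subset\mathsf F$. For $u=\Pi g$ with $g\in\mathsf G$, (8) and (12) give
$$
\|P_hu\|=\|\Pi P_hg\|\le\tfrac54e^{-c_0/h}\|g\|\le\tfrac53e^{-c_0/h}\|u\|. \tag{13}
$$

**Step 2. The restriction of $P_h$ to $\mathsf F$.** Since $\mathsf G\subset\operatorname{Ran}\pi_v$, one has $\|(I-\pi_v)u\|\le\|u-\pi_{\mathsf G}u\|$. By (2) and (12),
$$
\tfrac78\|u\|^2\le\langle \mathsf Xu,u\rangle\le\|u\|^2\quad\text{for all }u\in\mathsf F. \tag{14}
$$
Thus $\langle \mathsf X\cdot,\cdot\rangle$ is a scalar product on $\mathsf F$. The operator $P_h|_{\mathsf F}$ is self-adjoint for it, because $\mathsf XP_h=P_h^*\mathsf X$. Let $\Lambda\subset\mathbb R$ be its spectrum. Then
$$
P_h|_{\mathsf F}=\sum_{\lambda\in\Lambda}\lambda\,p_\lambda,
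$$
where the eigenprojections $p_\lambda$ are orthogonal for this scalar product and sum to the identity of $\mathsf F$. Set $c=c_0/2$. By (3) and (13), for $h$ small enough, $\Lambda\subset[0,e^{-c/h}]$ and $e^{-c/h}<\gamma h$.

**Step 3. The spectrum in $\{\operatorname{Re}z<\gamma h\}$.** By (11), the Laplace transform of the semigroup restricted to $\operatorname{Ker}\Pi$ converges in this half-plane, and it inverts $P_h-z$ on $\operatorname{Ker}\Pi$. Hence, for $\operatorname{Re}z<\gamma h$ and $z\notin\Lambda$, the operator $P_h-z$ is invertible and
$$
(P_h-z)^{-1}=\sum_{\lambda\in\Lambda}\frac{p_\lambda\Pi}{\lambda-z}+\int_0^\infty e^{tz}e^{-tP_h}(I-\Pi)\,dt .
$$
The last term is holomorphic in the whole half-plane. Therefore $\Lambda_h=\Lambda$, and the spectral projections are
$$
\Pi_\lambda=p_\lambda\Pi. \tag{15}
$$
Their ranges are eigenspaces, and their ranks add up to $m_0$.

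**Step 4. The kernel and the adjoint.** By (7), $P_he^{-U/h}=0$. Conversely, if $P_hu=0$, then $u=\pi_vu$ by (3), and so $v\cdot\mathsf d_{U,h}u=0$ by (5). Multiplying by $v_i$ and integrating in $v$ gives $\mathsf d_iu=0$ for all $i$, in the sense of distributions. Thus $e^{U/h}u$ is constant. By Step 3, the eigenvalue $0$ is algebraically simple.

Finally, $P_h^*=\mathsf XP_h\mathsf X$ is unitarily equivalent to $P_h$, and $\mathsf Xe^{-U/h}=e^{-U/h}$. All the conclusions therefore hold for $P_h^*$. ∎

### 5.2 Proof of Theorem 2

By Step 2 and (15), $e^{-tP_h}\Pi=\sum_{\lambda\in\Lambda_h}e^{-t\lambda}\Pi_\lambda$. Using (11), we obtain
$$
\Big\|e^{-tP_h}-\sum_{\lambda\in\Lambda_h}e^{-t\lambda}\Pi_\lambda\Big\|=\|e^{-tP_h}(I-\Pi)\|\le\tfrac54e^{1-\gamma ht}\le4e^{-\gamma ht}.
$$
Each $p_\lambda$ is orthogonal for $\langle \mathsf X\cdot,\cdot\rangle$, so (14) gives $\|p_\lambda\|\le\sqrt{8/7}$. Hence $\|\Pi_\lambda\|\le\frac54\sqrt{8/7}\le2$. ∎

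## References

[1] C. Andrieu, A. Durmus, N. Nüsken, and J. Roussel. Hypocoercivity of piecewise deterministic Markov process-Monte Carlo. *Ann. Appl. Probab.*, 31(5):2478–2517, 2021.

[2] E. Bernard, M. Fathi, A. Levitt, and G. Stoltz. Hypocoercivity with Schur complements. *Ann. H. Lebesgue*, 5:523–557, 2022.

[3] J. Bierkens, P. Fearnhead, and G. Roberts. The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*, 47(3):1288–1320, 2019.

[4] A. Bouchard-Côté, S. J. Vollmer, and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *J. Amer. Statist. Assoc.*, 113(522):855–867, 2018.

[5] S. Chatterjee. Spectral gap of nonreversible Markov chains. *Ann. Appl. Probab.*, 35, 2025.

[6] L. Delande. Hypocoercivity and metastability of degenerate KFP equations at low temperature. arXiv:2601.04784, 2026.

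[7] J. Dolbeault, C. Mouhot, and C. Schmeiser. Hypocoercivity for linear kinetic equations conserving mass. *Trans. Amer. Math. Soc.*, 367(6):3807–3828, 2015.

[8] A. Eberle and F. Lörler. Relaxation times of non-reversible Markov processes. arXiv:2607.10801, 2026.

[9] A. Guillin and B. Nectoux. Low lying eigenvalues and convergence to the equilibrium of some Piecewise Deterministic Markov Processes generators in the small temperature regime. *Ann. Henri Poincaré*, 21(11):3575–3608, 2020.

[10] B. Helffer, M. Klein, and F. Nier. Quantitative analysis of metastability in reversible diffusion processes via a Witten complex approach. *Mat. Contemp.*, 26:41–85, 2004.

[11] B. Helffer and J. Sjöstrand. Puits multiples en mécanique semi-classique IV. Étude du complexe de Witten. *Comm. Partial Differential Equations*, 10(3):245–340, 1985.

[12] F. Hérau. Hypocoercivity and exponential time decay for the linear inhomogeneous relaxation Boltzmann equation. *Asymptot. Anal.*, 46(3–4):349–359, 2006.

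[13] F. Hérau, M. Hitrik, and J. Sjöstrand. Tunnel effect and symmetries for Kramers–Fokker–Planck type operators. *J. Inst. Math. Jussieu*, 10(3):567–634, 2011.

[14] T. Kato. *Perturbation Theory for Linear Operators*. Springer, 2nd edition, 1976.

[16] D. Le Peutrec, L. Michel, and B. Nectoux. Eyring–Kramers type formulas for some piecewise deterministic Markov processes. arXiv:2202.01465, 2022.

[17] J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for piecewise deterministic Markov processes in MCMC algorithms. *Ann. Appl. Probab.*, 32(2):1333–1361, 2022.

[18] T. Normand. Metastability results for a class of linear Boltzmann equations. arXiv:2206.04492, 2022.

[19] A. Pazy. *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, 1983.

[20] E. A. J. F. Peters and G. de With. Rejection-free Monte Carlo sampling for general potentials. *Phys. Rev. E*, 85(2):026703, 2012.

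[21] V. Robbe. Small eigenvalues of the low temperature linear relaxation Boltzmann equation with a confining potential. *Ann. Henri Poincaré*, 17:937–952, 2016.
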